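# Prediction with Expert Advice by Following a Leader Perturbed Only Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** "Follow the Perturbed Leader" (FPL) is commonly analyzed with a single perturbation drawn at the start, which is regarded as harmless if the losses are fixed in advance. We ask what happens if such a learner tunes its learning rate on its own loss. The standard self-confident choice then has linear regret, and for every finite expert class its worst-case loss is asymptotically exactly twice that of the best expert. Rounding the learning rate to a piecewise geometric grid restores consistency if and only if the available rates have a finite sum. Without self-tuning, an almost sure regret rate $f$ is attainable if and only if $\sum_t f(t)^{-2}<\infty$. Finally, we show that a small deterministic refund to the current leader overcomes this barrier. For countable classes with arbitrary weights it attains the optimal almost sure rate $\sqrt{T\ln\ln T}$, and its static high probability bound has the same leading constants as that of Hedge with independent sampling.

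**Keywords.** Prediction with Expert Advice, Follow the Perturbed Leader, initial randomization, self-confident learning rate, general weights, almost sure and high probability bounds.

## 1 Introduction

Algorithms for Prediction with Expert Advice depend on a *learning rate*. It is constant in Weighted Majority [LW94] and Hedge [FS97], changes in rare jumps under the doubling trick [CB97], and follows the learner's own loss step by step in the self-confident algorithms of [ACBG02]. For FPL [Han57, KV05], adaptive rates and general weights were analyzed by Hutter and Poland [HP04, HP05].

Their paper describes two ways to simplify FPL. First, the perturbation may be drawn only once. On a fixed loss sequence this leaves all their expected loss bounds intact, and it makes the learner change experts rarely [KV05]. Second, the expected loss in the self-confident rate, which is awkward to compute, may be replaced by the actual loss. They motivate this by concentration under independent randomization [HP04, Sec.7]. Can one do both? More generally, how does a single run of FPL with a single perturbation behave?

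Little seems to be known. For one perturbation, [HP04] give only Markov's inequality. Altschuler and Talwar [AT18] show that FPL with a constant rate does have heavy tails, and obtain high probability bounds by restarting with new noise. Other methods which rarely change experts [GVW10, DLN13] keep drawing random numbers, as do recent FPL algorithms with run-dependent learning rates [LHIK26]. The familiar argument against a single perturbation is that an *adaptive* adversary can learn it.

In this work, all losses are fixed in advance. We show that an adversary need not learn the perturbation, because self-tuning allows him to steer many different perturbations into the same behavior. One computable loss sequence makes self-confident FPL lose twice as much as the best expert, for almost every perturbation. For finite classes the factor two is exact. We then determine how coarse the tuning must be to avoid the effect, and which almost sure rates are possible without feedback. The latter stay above $\sqrt{T\ln T}$. Our last result is that feedback of the opposite kind is beneficial. If the leader is refunded a small part of its loss, nearby perturbations are driven apart, and one draw gives the concentration usually obtained by drawing afresh in every step.

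Section 2 fixes notation and Section 3 provides a pathwise loss bound. Section 4 proves the factor two, Section 5 treats rounded learning rates, and Section 6 treats rates fixed in advance. Refunds are introduced and analyzed in Section 7. Section 8 collects some complements, and Section 9 compares the results with earlier bounds and lists open problems.

## 2 Setup & Notation

**Setup.** There are $2\le n\le\infty$ experts with complexities $k^i\ge0$, where $\sum_ie^{-k^i}\le1$. The loss vectors $s_t\in[0,1]^n$ form an arbitrary fixed sequence. We write $s_{1:t}=s_1+\dots+s_t$ and $s_{<t}=s_{1:t-1}$, and likewise for other sequences. The minimum of a vector is its smallest component, and $s^{min}_{1:T}=\inf_is^i_{1:T}$. Monotonicity is always meant in the weak sense.

**Follow the Perturbed Leader.** FPL draws independent standard exponential variables $q^i$ once. At time $t$ it chooses a learning rate $\varepsilon_t$, or equivalently a *scale* $\lambda_t=1/\varepsilon_t$. It follows the expert $I_t$ with the least *score*
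$$x_t^i=s^i_{<t}+\lambda_t(k^i-q^i),$$
with ties going to the smaller index. For $n=\infty$ the Borel–Cantelli lemma gives $k^i-q^i\to\infty$ almost surely (a.s.), so all minima exist. The *actual loss* is $u_t=s_t^{I_t}$ and the *regret* is $R_T=u_{1:T}-s^{min}_{1:T}$. Constants in almost sure $O(\cdot)$ statements may depend on everything except $T$.

**Known bounds.** Let $\varepsilon_t$ be nonrandom and decreasing. Put $\ell_t=E[u_t]$ and $r_t=E[s_t^{J_t}]$, where $J_t$ minimizes $x_t^i+s_t^i$. Then [HP04, Thm.4 and Cor.3] give
$$\ell_t-r_t\le\varepsilon_t\ell_t\qquad\text{and}\qquad r_{1:T}\le s^i_{1:T}+k^i/\varepsilon_T\quad\forall i.\tag{1}$$

**Two experts.** Our counterexamples consist of *up* rounds $s_t=(1,0)$ and *down* rounds $s_t=(0,1)$. These move the *position* $D=s^1_{<t}-s^2_{<t}$ by $\pm1$. With $z=(q^1-k^1)-(q^2-k^2)$,
$$\text{FPL follows expert 1 if and only if } D\le z\lambda_t .$$
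We call $z\lambda_t$ the *threshold*. A *cycle* consists of the four rounds up, up, down, down. *Mirroring* a sequence means exchanging up and down.

For $2<n<\infty$, the remaining experts get loss 1 in each of these rounds. They then fall behind linearly, so for $\lambda_t=O(\sqrt t)$ they are followed only finitely often.

## 3 Actual Loss bounded by Best Expert and Overshoot

The *overshoot* is the amount by which the leader is overtaken in round $t$:
$$g_t:=u_t+\min x_t-\min(x_t+s_t)\in[0,u_t].$$
It plays the role of the mixability gap in [REGK14]. The next lemma is a two-sided form of the usual be-the-leader argument [KV05, HP04]. Let
$$Z=\max_i\{q^i-k^i\},\qquad p^i=k^i-q^i+Z\ge0,\qquad W=\max_ip^i\quad(n<\infty).$$

**Lemma 1 (Regret and overshoot).** *Let $\lambda_t$ be increasing, possibly dependent on $q$.*

*(i) $u_{1:T}\le s^i_{1:T}+\lambda_T(k^i+Z)+g_{1:T}$ for all $i$.*

*(ii) If $n<\infty$, then $|R_T-g_{1:T}|\le W\lambda_T$.*

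*(iii) If $\lambda_t$ is nonrandom, then $E[g_t]\le E[u_t]/\lambda_t$.*

**Proof.** Replacing $k-q$ by $p$ changes neither $I_t$ nor $g_t$. Summing the definition of $g_t$ and using $\min p=0$ gives
$$u_{1:T}-g_{1:T}=\min(s_{1:T}+\lambda_Tp)-\sum_{t=1}^{T-1}\big[\min(s_{1:t}+\lambda_{t+1}p)-\min(s_{1:t}+\lambda_tp)\big].$$
The brackets are nonnegative, which proves (i). For finite $n$ their sum is at most $W\lambda_T$, and the first term lies between $s^{min}_{1:T}$ and $s^{min}_{1:T}+W\lambda_T$. This proves (ii). Finally, $x_t^{I_t}\le x_t^{J_t}$ implies $g_t\le s_t^{I_t}-s_t^{J_t}$, so (iii) follows from (1). $\Box$

## 4 Self-Confident FPL and the Factor Two

In this section $n$ is finite, $K>0$, and
$$\varepsilon_t=\sqrt{\frac{K}{2(u_{<t}+1)}}.\tag{2}$$
This is the rate of [HP04, Thm.7] with the actual loss in place of the expected loss. Under independent randomization its expected regret is $O(\sqrt T)$, as we verify in Section 8.

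With one perturbation, a run that loses more gets a larger scale, and hence a larger threshold if $z>0$. An adversary can therefore push the runs with low thresholds upwards until they meet the others. From then on he can defeat all of them at once.

**Theorem 2 (Lower bound for self-confident $\varepsilon_t$).** *Assume (2).*

*(i) There is a computable sequence of 0/1 losses, depending only on $n$, with $s^{min}_{1:T}\le T/2$ for all $T$ and*
$$\limsup_{T\to\infty}\,u_{1:T}/T=1\qquad\text{for every }q\text{ with }z\ne0.$$

*(ii) There is a sequence of 0/1 losses with $\liminf_T E[R_T]/T>0$.*

**Proof.** Suppose that only experts 1 and 2 are followed. Let $z>0$ and $\zeta=K/(2z^2)$. At position $d\ge0$, FPL follows expert 1 if and only if $u_{<t}+1\ge\zeta d^2$. Let $v_d$ be the least nonnegative integer value of $u_{<t}$ for which it does so. Then
$$v_0=0\qquad\text{and}\qquad\zeta d^2-1\le v_d\le\zeta d^2.$$
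For $z<0$ the same bounds hold in the mirrored situation.

A *sweep* with parameter $y>0$ starts at position 0 and consists of steps $d=0,1,2,\dots$. Step $d$ plays $w_d$ rounds up, down, up, ..., up, where $w_d$ is the least odd integer $\ge y(2d+1)+1$. It thus leads from position $d$ to $d+1$.

We claim that if $\zeta\le y$, then FPL has total loss at least $v_d$ when step $d$ begins. This is clear for $d=0$. As long as $v_d\le u_{<t}<v_{d+1}$, FPL follows expert 1 at position $d$ and expert 2 at position $d+1$. So it loses every round of step $d$ until its loss reaches $v_{d+1}$. Since $v_{d+1}-v_d\le w_d$, the claim follows by induction.

Steps $0,\dots,d-1$ take at most $yd^2+3d$ rounds. If the sweep starts after $t$ rounds and completes these steps at time $T$, then
$$\frac{u_{1:T}}T\ \ge\ \frac{\zeta d^2-1}{t+yd^2+3d}.\tag{3}$$

(i) List the pairs consisting of a rational $y>0$ and a direction (plain or mirrored), so that each pair occurs infinitely often. For each entry, play the corresponding sweep up to $d=t+1$, where $t$ is the number of earlier rounds, and return to position 0. For $z\neq0$ and any rational $y\ge\zeta$, the bound (3) applies to infinitely many sweeps, and its right side tends to $\zeta/y$. Now let $y\downarrow\zeta$.

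(ii) Play one infinite sweep with $y=1$. With positive probability we have $z>0$, $\frac34\le\zeta\le1$, and $p^i>\max\{p^1,p^2\}$ for all $i\ge3$. Then only experts 1 and 2 are ever followed, and (3) together with $w_d=o(d^2)$ gives $\liminf R_T/T\ge\frac14$. For all $q$, Lemma 1(ii) gives $R_T\ge-W\sqrt{2T/K}$. Since $E[W]<\infty$, Fatou's lemma completes the proof. $\Box$

Part (i) does not use the distribution of $q$. It also applies to Gaussian perturbations, and to Gumbel perturbations, which implement Hedge.

A deterministic learner choosing among $n$ experts can be forced to lose $n$ times as much as the best one. Self-tuning is less harmful, since one adjustable parameter can keep two scores level, but not three.

**Theorem 3 (Upper bound for self-confident $\varepsilon_t$).** *Assume (2) and put $L=s^{min}_{1:T}+2$. For every loss sequence, a.s.*
$$u_{1:T}\le2s^{min}_{1:T}+O(\sqrt L\ln^2L).$$

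**Proof.** We use the scores $x_t=s_{<t}+\lambda_tp$, which are nonnegative and satisfy $x_{t+1}\ge x_t+s_t$. If $\alpha\le\beta$ are the two smallest components of $x$, let
$$\Phi(x)=\min\{\alpha+\beta,\ 2\alpha+1\}.$$
This function is increasing in each component. Call round $t$ *crowded* if at least three scores are $\le\min x_t+1$. If round $t$ is not crowded, adding $u_t$ to the leader's score changes $\Phi$ to
$$\min\{\alpha+u_t+\beta,\ 2\alpha+2u_t+1,\ 2\beta+1\}\ \ge\ \Phi(x_t)+u_t.$$
Let $C_T$ be the loss of FPL in the crowded rounds up to $T$. Then
$$u_{1:T}\le\Phi(x_T+s_T)+C_T\le2s^{min}_{1:T}+2W\lambda_T+1+C_T.\tag{4}$$

It suffices to bound $C_T$ on the event $W\le w$, for each integer $w$. For an integer $a\ge1$, let $X_{t,a}$ indicate that three components of $s_{<t}+a(k-q)$ lie in an interval of length $w+1$. The $q^i$ are independent with densities at most 1, so
$$E[X_{t,a}]\le4n^3(w+1)^2/a^2.$$

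Consider a crowded round, and let $a=\lceil\lambda_t\rceil\in(2^{j-1},2^j]$. Then $X_{t,a}=1$. Moreover, by Lemma 1(ii) and (2),
$$s^{I_t}_{<t}\le s^{min}_{<t}+w\lambda_t\le u_{<t}+2w\lambda_t\le B4^j,\qquad B:=K/2+2w.$$
The total loss in the crowded rounds belonging to $j$ is therefore at most
$$Y_j:=\sum_i\ \sum_{t:\,s^i_{<t}\le B4^j}s_t^i\sum_{2^{j-1}<a\le2^j}X_{t,a}.$$
The innermost sum has expectation $O(2^{-j})$, and the factors $s_t^i$ add up to at most $n(B4^j+1)$. Hence $E[Y_j]=O(2^j)$, and $\sum_jY_j2^{-j}(j+1)^{-2}$ is finite a.s.

It follows that $C_T=O(\sqrt U\ln^2U)$ with $U=u_{1:T}+2$. Inserting this into (4) gives first $U=O(L)$ and then the assertion. $\Box$

## 5 Rounded Learning Rates

The sweep needs a learning rate that reacts to small changes of the loss. We now interpolate between such a rate and the doubling trick. Given integers $1\le M_j\le2^j$, divide the octave $[2^j,2^{j+1})$ geometrically into $M_j$ parts, and round the scale down:
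$$A=\{2^{j+h/M_j}:j\ge0,\ 0\le h<M_j\},\qquad\lambda_t=\max\{a\in A:a^2\le u_{<t}+1\}.\tag{5}$$
The sum $\sum_{a\in A}1/a$ of all available learning rates is within a factor two of $\sum_jM_j2^{-j}$.

**Theorem 4 (Dichotomy for rounded $\varepsilon_t$).** *Assume (5) and $n<\infty$, and put $L=s^{min}_{1:T}+2$.*

*(i) If $\sum_{a\in A}1/a<\infty$, then for every loss sequence and every $\gamma>0$, a.s. $|R_T|=O(\sqrt L\,(\ln L)^{1+\gamma})$.*

*(ii) If $\sum_{a\in A}1/a=\infty$, then for some sequence of 0/1 losses, a.s. $\limsup_TR_T/T>0$.*

For example, about $2^j/j^2$ rates per octave are safe, while $2^j/j$ already cause linear regret.

**Proof.** (i) Let $g_t(a)$ and $u_t(a)$ refer to FPL with constant scale $a\ge2$ and the same $q$. The rounds in which $s^{min}_{<t}$ lies in a given interval of length $\Delta$ are consecutive. By Lemma 1(ii), the sum of $u_t(a)-g_t(a)$ over them is at most $\Delta+1+2Wa$. Lemma 1(iii) gives $(a-1)E[g_t(a)]\le E[u_t(a)-g_t(a)]$. So over these rounds
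$$\sum_tE[g_t(a)]\le2(\Delta+1)/a+4E[W].\tag{6}$$

Let $m\ge1$ and $\rho_j=m2^j(j+1)^{1+\gamma}$. Write $a_+$ for the successor of $a$ in $A$, and define
$$H_j=\sum_{a\in A\cap[2^j,2^{j+1})}\ \ \sum_{t:\ a^2-1-\rho_j\le s^{min}_{<t}\le a_+^2+\rho_j}g_t(a).$$
For $j\ge1$, (6) yields $E[H_j]\le C(2^j+M_j2^{-j}\rho_j)$ with $C=8+4E[W]$. By Markov's inequality,
$$P[\exists j\ge j_0:H_j>\rho_j/8]\le8C\sum_{j\ge j_0}\big((j+1)^{-1-\gamma}+M_j2^{-j}\big).$$
The right side does not depend on $m$. Given $\delta>0$, choose $j_0\ge1$ to make it at most $\delta$. Then choose $m\ge4^{j_0+1}$ with $P[W>m/8]\le\delta$.

Let $j(t)=\lfloor\log_2\lambda_t\rfloor$. Outside the two exceptional events we show by induction that $|R_{t-1}|\le\rho_{j(t)}$ for all $t$, starting from $R_0=0$. Suppose this holds up to $t$. Then every $g_\tau$ with $\tau\le t$ is a term of $H_{j(\tau)}$. The rounds with $j(\tau)<j_0$ have total loss, and hence total overshoot, at most $4^{j_0}$. By Lemma 1(ii),
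$$|R_t|\le4^{j_0}+\sum_{j\le j(t)}\frac{\rho_j}8+\frac m8\,2^{j(t)+1}\le\frac34\rho_{j(t)}\le\rho_{j(t+1)}.$$
This completes the induction. Since $4^{j(t)}\le u_{<t}+1$, we obtain the asserted bound with $u_{1:T}+2$ in place of $L$, which in turn implies $u_{1:T}=O(L)$. Finally let $\delta\to0$.

(ii) Choose $r_j\in[2,j+2]$ tending to infinity so slowly that
$$\sum_j\frac{M_j2^{-j}}{r_j\ln r_j}=\infty.$$
For each large $j$ we play one *attack*. It starts at position 0 after $2.5\cdot4^j$ rounds, has a parameter $y\in[1/r_j,r_j]$, and may be mirrored. Abbreviate $M=M_j$, $m=\lfloor M/8\rfloor$, and $a_h=2^{j+h/M}$. For $h=m,\dots,M-1$, the attack moves up to position $d_h=\lfloor ya_h\rfloor$ and plays $\lceil(a_{h+1}^2-a_h^2)/3\rceil$ cycles there. Afterwards we return to 0 and alternate up and down until the next attack.

An attack takes at most $4\cdot4^j+O(j2^j)$ rounds. It therefore ends by time $(6.5+o(1))4^j$, and attacks do not overlap. Also $D=o(t)$ throughout. By Lemma 1(ii), $\limsup R_T/T\le0$ would thus imply
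$$u_{1:T}/T\to\tfrac12.\tag{7}$$

Let $\sigma=1/(r_j2^{j+1})$. Call $z$ *exposed* to attack $j$ if
$$y2^{l/M}<z\le y2^{l/M}(1+\sigma)\qquad\text{for some }l\in\{0,\dots,m\},$$
with $-z$ in place of $z$ for a mirrored attack. If $z$ is exposed and the scale equals $a_{h-l}$, the threshold lies in $(d_h,d_h+2)$. FPL then loses three of the four rounds of a cycle at $d_h$.

Suppose that (7) holds and $z$ is exposed for a sufficiently large $j$. We claim that $u_{<t}+1\ge a_{h-l}^2$ when the cycles at $d_h$ begin. For $h=m$ this follows from (7), because $4^{1/8}<1.25$. If the loss plus one were still below $a^2_{h-l+1}$ after these cycles, the scale would have been $a_{h-l}$ throughout. They would then have cost at least $a_{h+1}^2-a_h^2\ge a_{h-l+1}^2-a_{h-l}^2$, which is a contradiction. So the claim propagates, and at the end of the attack
$$u_{1:T}+1\ge a^2_{M-l}\ge4^{j+7/8}>3.36\cdot4^j.$$
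But (7) allows only $(3.25+o(1))4^j$. Hence $\limsup R_T/T>0$ whenever $z$ is exposed infinitely often.

It remains to choose the parameters. Independently for each $j$, take $\ln y$ uniform on $[-\ln r_j,\ln r_j]$ and mirror with probability $\frac12$. Fix $z\ne0$. Once $2/r_j\le|z|\le r_j$, the values of $\ln y$ which expose $z$ form $m+1\ge M/8$ disjoint intervals in this range, each of length at least $\sigma/2$. So $z$ is exposed with probability at least $M_j2^{-j}/(128\,r_j\ln r_j)$. By the second Borel–Cantelli lemma this happens infinitely often a.s. By Fubini's theorem, some fixed choice of parameters works for almost every $z$. $\Box$

## 6 Choices for $\varepsilon_t$ without Feedback

If the learning rates are fixed in advance, the expected regret can be $O(\sqrt T)$ [HP04, Thm.6]. The almost sure rate is larger, and a series decides by how much.

**Theorem 5 (Almost sure rates for nonrandom $\varepsilon_t$).** *Let $f\ge1$ be increasing, with $f(t)/t$ decreasing to zero.*

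*(i) Let $\sum_tf(t)^{-2}<\infty$ and $\varepsilon_t=1/f(t)$. For $n\le\infty$ and every loss sequence, a.s.*
$$u_{1:T}\le s^i_{1:T}+(k^i+Z+o(1))f(T)\quad\forall i.$$

*(ii) Let $\sum_tf(t)^{-2}=\infty$ and $n=2$. For every fixed decreasing sequence $\varepsilon_t>0$ there is a sequence of 0/1 losses with $\limsup_TR_T/f(T)=\infty$ for every $z\ne0$.*

Thus $\sqrt T(\ln T)^{1/2+\gamma}$ is attainable for every $\gamma>0$, but $\sqrt{T\ln T}$ is not.

**Proof.** (i) By Lemma 1(iii), $\sum_tg_t/f(t)$ has finite expectation. Kronecker's lemma gives $g_{1:T}=o(f(T))$ a.s., and Lemma 1(i) applies.

(ii) We build the sequence in stages $r=1,2,\dots$, separated by idle rounds $s_t=(0,0)$. Note that $f(2t)\le2f(t)$.

*First case: $\lambda_t/f(t)$ is unbounded.* Suppose $N$ rounds have been specified. Choose $t>N$ such that $h=N+\lceil rf(t)\rceil$ satisfies $h\le t$ and $r(N+h)<\lambda_t$. Starting at time $t$, play $h$ up rounds if $r$ is even, and $h$ down rounds if $r$ is odd. If $z\ge1/r$, respectively $z\le-1/r$, then FPL loses all of them. At their end, $R_T\ge h-N\ge rf(T)/2$.

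*Second case: $\lambda_t\le Cf(t)$ for some $C\ge1$.* By Lemma 1(ii) it suffices to make $g_{1:T}/f(T)$ unbounded. We describe an attack on a point $z'\in[-r,r]$, starting at time $t$ and position 0. Put $F=2Cf(t)$, so that $\lambda_\tau\le F$ for $\tau\le2t$. Repeat the following $\lceil6rF\rceil$ times: move towards $\lfloor z'\lambda_\tau\rfloor$ until some round $\tau$ begins at this position, and then play a cycle. Finally return to 0.

Up to time $2t$ the target position is monotone and has modulus at most $rF+1$. So the attack takes at most $C_rf(t)$ rounds for a constant $C_r$, provided $C_rf(t)\le t$. We ensure the latter by starting stage $r$ late enough.

Let $z\in[z',z'+1/F]$ and $\theta_\tau=z\lambda_\tau$. When a cycle begins at position $d$, we have $\theta_\tau\in[d,d+2)$. The threshold is monotone and varies by at most $rF+1$ during the attack. Hence $d'=\lfloor\theta_\tau\rfloor$ is constant within all but at most $rF+2$ cycles. A cycle with constant $d'$ contains an up round $\tau$ from $d'$ and a down round $\tau'$ from $d'+1$, and
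$$g_\tau+g_{\tau'}=(d'+1-\theta_\tau)+(\theta_{\tau'}-d')\ge1-|\theta_{\tau'}-\theta_\tau|.$$
At the end $T$ of the attack we therefore have
$$g_{1:T}\ge6rF-(rF+2)-(rF+1)\ge rF\ge rf(T).$$

Stage $r$ plays such attacks without pause, on adjacent intervals $[z',z'+1/F]$ beginning at $-r$. The length $1/F$ of each interval is at least $\frac1{2CC_r}\sum_\tau f(\tau)^{-2}$, where $\tau$ runs over the rounds of its attack. Since the series diverges, finitely many attacks cover $[-r,r]$, and the stage ends. Every $z$ is covered in all stages $r\ge|z|$. $\Box$

## 7 FPL with Refunds

In Section 4, feedback compressed many perturbations into one narrow range of thresholds. We now choose a feedback which stretches every range of perturbations on which an overshoot occurs. Since little room is available, only a small set of perturbations can be stretched often.

From here on $n\le\infty$. For $0<\eta\le\frac12$ let
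$$\psi(v)=(e^{\eta v}-1-\eta v)/\eta\ \approx\ \eta v^2/2.$$

**The RFPL algorithm** (FPL with refunds) has parameters $\varepsilon$ and $\eta$:

> Draw each $q^i$ from the exponential distribution conditioned on $q^i\le k^i+1$. Set $q_1=q$.
> For $t=1,2,\dots$
> - Follow the expert $I_t$ minimizing $x_t^i=s^i_{<t}+(k^i+1-q_t^i)/\varepsilon$.
> - Observe $s_t$ and compute the refund $b_t=\psi(u_t)-\psi(g_t)\ge0$.
> - Obtain $q_{t+1}$ from $q_t$ by adding $\varepsilon b_t$ to component $I_t$.

Here $g_t$ is defined from $x_t$ as before. The refund lowers the leader's score by $b_t$, so
$$u_t\le\min x_{t+1}-\min x_t+g_t+b_t.\tag{8}$$
The bounds of [KV05, HP04] come from shifting the exponential density. The next proof uses a nonlinear substitution instead, whose derivative records the overshoot.

**Theorem 6 (Overshoot bounded by refunds).** *Start the refund updates at any time $t_0\le T$, from a vector $q_{t_0}$ of independent unconditioned exponential variables. Then*
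$$E\big[\exp(\eta g_{t_0:T}-\varepsilon b_{t_0:T})\big]\le1.$$

**Proof.** Fix a round $t$. Let $g$, $b$ and $q'$ be the overshoot, refund and updated vector which this round produces from an exponentially distributed vector $q$. We show that for all measurable $F\ge0$,
$$E[e^{\eta g-\varepsilon b}F(q')]\le E[F(q)].\tag{9}$$

Fix $i$ and condition on all $q^j$ with $j\ne i$. Up to a null set, expert $i$ leads if and only if $v=q^i$ exceeds some constant $a\ge0$. In this range $g(v)=\max\{0,a'-v\}/\varepsilon$ for another constant $a'$. Only component $i$ is updated, namely to
$$\phi(v)=v+\varepsilon\psi(s_t^i)-\varepsilon\psi(g(v))\ \ge\ v.$$
Since $\psi'(g)=e^{\eta g}-1$, we have $\phi'(v)=e^{\eta g(v)}$. Regarding $F$ as a function of component $i$, we get
$$\int_a^\infty e^{\eta g-\varepsilon b}F(\phi(v))e^{-v}dv=\int_a^\infty F(\phi(v))e^{-\phi(v)}\phi'(v)\,dv\le\int_a^\infty F(w)e^{-w}dw.$$
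Integrating over the other components gives (9) with both sides restricted to the event that $i$ leads under $q$. Summing over $i$ proves (9).

Now let $F_t(q)$ be the value of $\exp(\eta g_{t:T}-\varepsilon b_{t:T})$ when $q_t=q$. By (9), $E[F_t(q)]\le E[F_{t+1}(q)]$. Since $F_{T+1}=1$, the assertion follows. $\Box$

RFPL conditions on the event $Z\le1$, whose probability is at least $1-\sum_ie^{-k^i-1}>\frac12$. By convexity and the power series of $\psi$,
$$b_t\le\psi(1)u_t\le\frac{\eta\,u_t}{2(1-\eta/3)}.$$
Apply Markov's inequality to Theorem 6. For RFPL started at $t_0$ and any $c>0$, we obtain that with probability at least $1-2e^{-c}$,
$$g_{t_0:T}+b_{t_0:T}\le\frac c\eta+\kappa\,u_{t_0:T},\qquad\kappa:=\frac{\varepsilon+\eta}{2(1-\eta/3)}.\tag{10}$$

**Theorem 7 (RFPL bound for static $\varepsilon$ and $\eta$).** *Let $K,c>0$ and $L\ge8\max\{K,c\}$, and put $\varepsilon=\sqrt{2K/L}$ and $\eta=\sqrt{2c/L}$. For each $T$, with probability at least $1-2e^{-c}$,*
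$$u_{1:T}\le s^i_{1:T}+\sqrt{2LK}+\sqrt{2Lc}+16(K+c)$$
*for all $i$ with $k^i+1\le K$ and $s^i_{1:T}\le L$.*

**Proof.** Let $\alpha=(\varepsilon+\eta)/2\le\frac12$. Then $K/\varepsilon+c/\eta=L\alpha$ and $\kappa\le\alpha/(1-2\alpha/3)$. Sum (8), using $\min x_1\ge0$ and $\min x_{T+1}\le s^i_{1:T}+K/\varepsilon$. Together with (10) this gives $(1-\kappa)u_{1:T}\le s^i_{1:T}+L\alpha$. Hence
$$u_{1:T}\le(s^i_{1:T}+L\alpha)\Big(1+\frac\alpha{1-5\alpha/3}\Big)\le s^i_{1:T}+2L\alpha+16L\alpha^2.$$
Finally, $2L\alpha=\sqrt{2LK}+\sqrt{2Lc}$ and $L\alpha^2\le K+c$. $\Box$

If $L$ is unknown, we tune on the experts' losses, as in [HP04, Thm.8], and use doubling [CB97]. Fix $K\ge1$. The *level* of round $t$ is the least $j\ge1$ with
$$\min_i\{s^i_{<t}+2^j(k^i+1)\}\le K4^j.$$
It is increasing in $t$ and does not depend on $q$. At level $j$, *dynamic RFPL* uses
$$\varepsilon=2^{-j},\qquad\eta=2^{-j}\sqrt{c_j/K},\qquad c_j=K+2\ln j.$$
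Whenever the level changes, $q_t$ is reset to the original $q$. No new random numbers are drawn.

**Theorem 8 (RFPL bound for dynamic $\varepsilon$ and $\eta$).** *For every loss sequence, dynamic RFPL satisfies the following.*

*(i) With probability at least $1-4e^{-K}$, simultaneously for all $T$ and $i$,*
$$u_{1:T}\le s^i_{1:T}+\Lambda\Big(k^i+1+13\sqrt{K(K+2\ln\log_2\Lambda)}\Big),$$
*where $\Lambda=2\sqrt{s^i_{1:T}/K}+2(k^i+1)/K+2$.*

*(ii) Almost surely, for every $i$, we have $u_{1:T}\le s^i_{1:T}+O(\sqrt{L\ln\ln L})$ with $L=s^i_{1:T}+3$.*

**Proof.** Since $k^i+1-q^i\ge0$, a change of level lowers no score, and all scores are nonnegative when a level begins. Let $J$ be the level of round $T$. Summing (8) gives
$$u_{1:T}\le s^i_{1:T}+2^J(k^i+1)+g_{1:T}+b_{1:T}.$$
If $J\ge2$, then $a=2^{J-1}$ satisfies $s^i_{1:T}+a(k^i+1)>Ka^2$ by minimality of $J$. Solving for $a$ shows $2^J\le\Lambda$, which also holds for $J=1$.

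Consider a finite initial part of level $j$. Let $U$ be its total loss, and $V$ the sum of its overshoots and refunds. By (8) and the definition of the level,
$$U\le K4^j+1+V\le\tfrac54K4^j+V.$$
We have $\varepsilon\le\eta\le\frac12$, so $\kappa\le\frac65\eta\le\frac35$. Thus (10) with $c=c_j$ shows that with probability at least $1-2e^{-K}/j^2$,
$$V\le\tfrac52\big(c_j/\eta+\tfrac32\eta K4^j\big)=\tfrac{25}4\,2^j\sqrt{Kc_j}.\tag{11}$$
Since $V$ increases with time, the same probability bound holds for the whole level, even if it never ends.

The failure probabilities sum to less than $4e^{-K}$. Summing (11) over $j\le J$ proves (i). By the Borel–Cantelli lemma, a.s. (11) fails for only finitely many levels. Each of these contributes a finite amount a.s., because (10) holds for arbitrarily large $c$. This proves (ii). $\Box$

## 8 Miscellaneous

**Self-confidence with independent randomization.** Suppose the rate (2) is used with a new perturbation in every round, and let $\ell_t$ be the conditional expectation of $u_t$ given the past. The bounds (1) apply to each realized sequence of rates, so
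$$\ell_{1:T}\le s^i_{1:T}+k^i/\varepsilon_T+\sum_t\varepsilon_t\ell_t.$$
Moreover, $E\sum_t\varepsilon_t\ell_t=E\sum_t\varepsilon_tu_t\le E\sqrt{2Ku_{1:T}}$. For $k^i\le K$, Jensen's inequality gives
$$E[u_{1:T}]\le s^i_{1:T}+2\sqrt{2K(E[u_{1:T}]+1)}.$$
So each of the two simplifications in [HP04] is sound by itself. Theorem 2 concerns only their combination.

**Lower bound for all algorithms.** The order in Theorem 8(ii) cannot be improved, by a standard argument. Choose up and down rounds by fair coin flips. The losses of any learner are then independent fair bits, while $s^{min}_{1:T}\le T/2$. The law of the iterated logarithm and Fubini's theorem yield a fixed sequence on which $\limsup R_T/\sqrt{T\ln\ln T}\ge1/\sqrt2$ a.s.

**Computational aspects.** One could imitate independent randomization by extracting digits from $q$, but this would give up the stability for which a single perturbation is used. Static RFPL retains it in the following sense: it leaves an expert only after a round in which some other expert had a smaller loss. It changes one number per round, and the overshoot costs one additional minimization. No expectations have to be computed.

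## 9 Discussion and Open Problems

**Coarse versus incremental tuning.** Incremental tuning is usually preferred to the doubling trick. With one perturbation and feedback from the actual loss, the preference is reversed: doubling ($M_j=1$) is consistent, while incremental tuning loses a factor two. The necessity part of Theorem 4 uses geometric spacing. We do not know the right criterion for arbitrary grids.

**Static bounds.** With independent randomization, the bounds of [HP04] have leading terms $2\sqrt{LK}+\sqrt{3Lc}$. Hedge [FS97] with independent sampling and Bernstein's inequality gives $\sqrt{2LK}+\sqrt{2Lc}$. Theorem 7 attains the latter from one initial draw, at the price of adding 1 to the complexities. The restarted FPL of [AT18] has the bound $O(\sqrt{T\ln n\ln(1/\delta)})$ at confidence $1-\delta$. Theorem 7 needs no restarts, replaces the product of the logarithms by their sum, and replaces $T$ by a bound on the best loss.

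**Dynamic bounds.** The almost sure regret of FPL with one perturbation is linear under self-confident feedback, slightly above $\sqrt{T\ln T}$ at best without feedback, and of the optimal order $\sqrt{T\ln\ln T}$ with refunds. We have not optimized the constants in Theorem 8. It is open whether some refund rule attains the constant $1/\sqrt2$ of Section 8.

**General weights.** Theorems 5(i), 7 and 8 hold for countable classes with arbitrary weights. The proofs of Theorems 3 and 4(i) need finite $n$. In particular, it is open whether the loss ratio of self-confident FPL can exceed two for infinitely many experts, or for the hierarchy of [HP04, Sec.6] when each of its learning rates is tuned on an actual loss.
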